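# A dimension threshold for almost isometric reconstruction of manifolds from approximate intrinsic distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\subset\mathbb R^{d+2}$ be a closed $d$-dimensional submanifold of reach at least one, with $d\ge 9$. Given the intrinsic distances in a fine net of $M$, up to a small fixed relative error, we seek a map of the net to $\mathbb R^m$ that almost preserves short distances. When $m$ is unrestricted, a semidefinite program of Puchkin, Spokoiny, Stepanov and Trevisan finds one. We prove that the task is NP-hard for $m\le d+2\lfloor (d-1)/4\rfloor$, however small the fixed scale, mesh and error are, although a solution exists in $\mathbb R^{d+2}$. For sufficiently small values of these parameters we also give a polynomial-time algorithm, which controls short distances only. Its target dimension exceeds the above bound by at most three, and by exactly one if $d\equiv1\pmod 4$. For such $d$ the threshold is therefore $m=3d/2$.

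## 1. Introduction

Let $M\subset\mathbb R^n$ be a closed connected $d$-dimensional submanifold, and let $y_1,\dots,y_k\in M$ be a dense sample. Suppose that we only know numbers $d_{ij}$ approximating the intrinsic distances $d_M(y_i,y_j)$. We want to compute points $x_1,\dots,x_k\in\mathbb R^m$ for which

$$F_{\varepsilon,k}(x):=\max\left\{\left|\frac{|x_i-x_j|^2}{d_{ij}^2}-1\right| : i\ne j,\ d_{ij}<\varepsilon\right\}$$

is small. The unknown points $y_i$ form a solution with $m=n$. The question studied here is how large $m$ must be for a solution to be computable in polynomial time.

### Existing results and methods

The functional $F_{\varepsilon,k}$ comes from Puchkin, Spokoiny, Stepanov and Trevisan [22]. They minimize it over $(\mathbb R^n)^k$ under the separation constraints $|x_i-x_j|\ge C_2d_{ij}$, and show that minimizers converge, along a subsequence, to an embedding with distortion $1+O(\varepsilon)$. To obtain a polynomial-time algorithm they pass to Gram matrices. This passage drops the condition that the rank be at most $n$, so the resulting points lie a priori only in $\mathbb R^k$. Other algorithms reconstruct an abstract Riemannian manifold [11], or reduce the dimension of a given submanifold using Nash's spirals [23].

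Several related problems are known to be hard. Matoušek and Sidiropoulos [15] proved that the least distortion of a finite metric space in a fixed $\mathbb R^n$ is hard to approximate. In their result the algorithm has no additional dimensions. Hardness with a gap in the rank is known for completing general partial matrices [6], which need not come from dense samples of manifolds.

The ratio $3/2$ is familiar from questions of existence. It separates the NP-hard cases of embeddability of simplicial complexes [16] from the polynomial ones [5]. Manin and Weinberger [14] showed that smooth immersibility is decidable in odd codimension and in the metastable range, and undecidable in small even codimension. In our problem existence is not at issue, since an embedding in codimension two with controlled reach is promised.

The closest earlier argument is due to Brady, Guth and Manin [2]. They used Dinur's theorem on short lattice vectors [8] to show that the least Lipschitz constant of a map of nonzero degree to a sphere is hard to approximate. We follow their idea of reading a short integer vector off a map of controlled geometry.

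### Our contribution

Let $d\ge9$ and $n=d+2$, and suppose that $M$ has reach at least one. Fix, in this order, a sufficiently small tolerance $\delta$, scale $\varepsilon$, mesh of the sample, and positive relative error of the data. We prove the following about finding $x$ with $F_{\varepsilon,k}(x)\le\delta$.

- It is NP-hard if $m\le d+2\lfloor(d-1)/4\rfloor$ (Theorem 4.1).
- It takes polynomial time if $m\ge d+b$, where $b$ is the least odd integer greater than $d/2$ (Theorem 5.1).

For $d\equiv1\pmod4$ these ranges are $m<3d/2$ and $m>3d/2$. For example, for nine-dimensional submanifolds of $\mathbb R^{11}$ the problem is NP-hard in $\mathbb R^{13}$ and polynomial in $\mathbb R^{14}$. For other $d$, two values of $m$ remain undecided.

Thus, unless $\mathrm P=\mathrm{NP}$, no efficient rounding can restore the rank condition dropped in [22] on such data. One must allow the dimension to grow by a factor tending to $3/2$.

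The results have two limitations. The lower bound holds for every fixed positive relative error, but we do not prove it for exact distances. The algorithm does not enforce the separation constraints.

For the lower bound we hide a solution of a linear system in the knotting of $M$, and use Nash's construction [20] to make the metric almost independent of that solution. Every almost isometric map into a space of low dimension still reveals a bounded integer solution. The underlying phenomenon, that codimension-two knots can have nontrivial Smale invariants, was discovered by Hughes and Melvin [12]. The algorithm combines convex integration with Vokřínek's Mal'cev operation on Postnikov stages [24].

### Plan of the paper

Section 2 fixes notation and states the results we quote. Section 3 associates a manifold with a linear system. The lower bound is proved in Section 4, and the algorithm is given in Section 5. The appendix recalls two standard constructions.

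## 2. Notation and preliminaries

All manifolds are smooth. An *$h$-net* is an $h$-dense set whose distinct points are at distance at least $h/2$. A symmetric rational matrix $(d_{ij})$ is *$\eta$-accurate* for points $y_i\in M$ if

$$|d_{ij}-d_M(y_i,y_j)|\le\eta\, d_M(y_i,y_j)\quad\text{for all }i,j.$$

It is *$(h,\eta)$-admissible in $\mathbb R^n$* if it is $\eta$-accurate for an $h$-net of some closed connected $d$-dimensional submanifold $M\subset\mathbb R^n$ with $\operatorname{Reach}M\ge1$. We always take $\eta\le1/10$ and rational $\varepsilon\le1$. A maximum over the empty set is zero. The matrix is the only input of our algorithms, and all other parameters are fixed.

Federer's formula [10, Theorem 4.18] reads

$$\frac1{\operatorname{Reach}M}=\sup_{x\ne y\in M}\frac{2\operatorname{dist}(y-x,T_xM)}{|y-x|^2}.\tag{2.1}$$

If $\operatorname{Reach}M\ge1$, then the sectional curvatures lie in $[-2,1]$ and the injectivity radius is at least $1$ (see [21, §§5–6]). Moreover, by [1],

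$$d_M(x,y)\le2\arcsin\frac{|x-y|}2\le\frac\pi2|x-y|\quad\text{if }|x-y|<2.\tag{2.2}$$

Consequently, for an admissible matrix the original points satisfy

$$F_{\varepsilon,k}(y)\le\varepsilon^2+3\eta.\tag{2.3}$$

Besides classical topology, we use three theorems.

**(D)** (Dinur [8], in the form of [2, Theorem 4.4].) Fix $\Lambda\ge1$. Given linearly independent integer vectors $\mathbf u_0,\dots,\mathbf u_s$ with polynomially bounded entries, it is NP-hard to distinguish the following cases:

- some vector $\mathbf u_0+\sum_{j\ge1}a_j\mathbf u_j$ with $a_j\in\{0,1\}$ has $\ell^\infty$ norm $1$;
- every nonzero vector of the lattice they generate has $\ell^\infty$ norm greater than $\Lambda$.

**(G)** (Gromov, see [9, Chapter 18].) An open ample first-order differential relation for maps into $\mathbb R^m$ has a smooth solution whenever it has a formal solution. Ampleness means the following. If we fix the point, the value, and the restriction of the differential to a hyperplane, then every path component of the set of allowed differentials has the whole corresponding affine space as its convex hull.

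**(BD)** (Bulatov and Dalmau [4].) Let a finite set carry a *Mal'cev operation*, that is, a ternary operation with $\mu(x,x,z)=z$ and $\mu(x,z,z)=x$. Then constraint satisfaction problems over any fixed finite family of $\mu$-invariant relations are solvable in polynomial time. Since singletons are invariant, a solution can also be found.

## 3. Manifolds encoding linear equations

In this section and the next we write

$$d=4r+c,\qquad r\ge2,\qquad 1\le c\le4,\qquad q:=4r-1.$$

A *system* $\mathcal S$ is a finite list of equations $a_i=a_j+a_l$, with $i,j,l$ distinct, in unknowns $a_0,\dots,a_N$. A *Boolean solution* is a solution with values in $\{0,1\}$ and $a_0=1$.

### 3.1. Two knots

The Milnor fibre of $z_0^3+z_1^5+z_2^2+\dots+z_{2r}^2$ is a compact $(2r-1)$-connected hypersurface with boundary in $S^{4r+1}$. Its intersection form is $\pm E_8$, and its boundary is a homotopy sphere [3, 18]. The group of homotopy $q$-spheres is finite [13]. Join a suitable number of disjoint copies of the fibre by bands, respecting orientations. This gives a compact $(2r-1)$-connected hypersurface

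$$W_0\subset\mathbb R^{4r}\times\mathbb R$$

whose boundary is diffeomorphic to the standard sphere. We may assume that $W_0$ lies in the ball of radius $1/2$ about the origin.

Fix a diffeomorphism $\kappa_1\colon S^q\to\partial W_0$. The closed manifold $W:=W_0\cup_{\kappa_1}D^{4r}$ has a nonzero definite intersection form, and we orient $W$ to make the form positive. Put also $\kappa_0(\zeta):=(\zeta/4,0)$ for $\zeta\in S^q$.

*Spinning* an embedding $(z,s,t)\colon X\to\mathbb R^{4r}\times(-1,1)\times\mathbb R$ means forming the embedding

$$(z,(1+s)\theta,t)\colon X\times S^c\to\mathbb R^{4r}\times\mathbb R^{c+1}\times\mathbb R=\mathbb R^{d+2}.$$

Let $P:=S^q\times S^c$. For $\beta\in\{0,1\}$, spinning $\kappa_\beta$ without the coordinate $t$ gives an embedding $e_\beta\colon P\to\mathbb R^{d+1}$.

### 3.2. Gates

A *gate* is a compact $d$-manifold whose boundary components, called *ports*, are identified with $P$ and divided into inputs and outputs. Each port has a collar with coordinate $t$. The vector $\partial_t$ points inwards at inputs and outwards at outputs.

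A *state* assigns a bit to each port. A *realization* of a state is an embedding of the gate in a slab $\mathbb R^{d+1}\times[t_0,t_1]$ with three properties:

- it meets the bottom exactly in the inputs and the top exactly in the outputs;
- near a port with bit $\beta$ it is a translate of $e_\beta\times\mathrm{id}$;
- ports at the same end lie in disjoint balls.

By appending traces of translations we can move the ports to any other such positions, in any order. Hence realizations can be composed whenever their bits match. We use the following gates. In each case the gate, with its parametrized ports, does not depend on the state.

*Variable gates.* Let $\Sigma\subset\mathbb R^{c+1}\times[0,1]$ be a compact connected hypersurface with boundary at the ends of the slab. Near the ends it consists of cylinders over widely spaced unit spheres. It bounds a solid in the slab, and we let $\nu$ be its outer normal. The gate is $S^q\times\Sigma$. The state in which all bits equal $\beta$ is realized by

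$$(\zeta,p)\mapsto(z,\ p+s\nu(p)),\qquad (z,s)=\rho(p)\kappa_\beta(\zeta),$$

where $0<\rho\le1$ equals $1$ near $\partial\Sigma$ and is small outside the cylindrical ends. We fix one such gate for each of the pairs $(0,1)$, $(1,0)$, $(1,1)$, $(1,2)$, $(2,1)$ of numbers of inputs and outputs.

*The source gate* is $W_0\times S^c$, with one output. To realize the state $1$, push the interior of $W_0$ down in the $t$-direction and spin.

*The sum gate* is $\Omega\times S^c$. Here $\Omega\subset\mathbb R^{4r}$ is the closed ball of radius $4$ with the open unit balls centred at $(\pm2,0,\dots,0)$ removed. The inner spheres are the inputs and the outer sphere is the output. All three are parametrized by translations and dilations.

The states $(\beta,0;\beta)$ and $(0,\beta;\beta)$ are realizable. Indeed, filling the hole with bit $0$ gives a cylinder $S^q\times[0,1]$, compatibly with the boundary parametrizations. So $\Omega$ is a connected sum of this cylinder and a disc. Embed the cylinder by $\kappa_\beta\times\mathrm{id}$, and the disc as a cap on a distant translate of $\kappa_0$ in the $z$-direction. Join them by Lemma A.1, and spin.

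*The contact gate* is a connected sum of two copies of $P\times[0,1]$. We fix $\theta_0\in S^c$ and take the sum away from $S^q\times\{\theta_0\}\times[0,1]$. All states $(\beta,\beta';\beta,\beta')$ are realizable by Lemma A.1. The same gate with its outputs listed in the opposite order is the *swap gate*.

*The test gate* is a composition acting on three wires. Two variable gates duplicate the second and third wires, and a sum gate adds the duplicates. A variable gate with two inputs then merges the result into the first wire. Every state $(\beta_1,\beta_2,\beta_3;\beta_1,\beta_2,\beta_3)$ with $\beta_1=\beta_2+\beta_3$ is realizable.

### 3.3. The manifold of a system

Given $\mathcal S$, take $N+1$ parallel wires, one for each unknown, and arrange gates in layers.

1. Start wire $0$ with the source gate and the other wires with variable gates.
2. For each equation, bring its three wires together by swaps and apply a test gate.
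3. End all wires with variable gates.
4. Between any two consecutive layers insert two layers of contact gates, one on the even and one on the odd pairs of neighbouring wires.

Idle wires carry the variable gate with one input and one output. Gluing gives a closed connected $d$-manifold $M_{\mathcal S}$. It consists of polynomially many gates, of finitely many types that do not depend on $\mathcal S$. Because of the contact layers, two gates at distance $\ell$ in the rectangular array are joined by a chain of $O(1+\ell)$ gates.

### 3.4. Port classes

Put $m:=d+2r$, and let $V$ be the space of injective linear maps $\mathbb R^d\to\mathbb R^m$. It is homotopy equivalent to a simply connected compact Stiefel manifold. Thus $\pi_q(V)$ is finitely generated, and its elements are free homotopy classes.

Along the sphere $S^q\times\{\theta_0\}$ of a port we use the trivialization

$$TM_{\mathcal S}=TS^q\oplus\mathbb R\partial_t\oplus T_{\theta_0}S^c\cong\mathbb R^{4r}\oplus\mathbb R^c,\tag{3.1}$$

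which sends $\partial_t$ at the point $\zeta$ to the vector $\zeta$. A *monomorphism* is a continuous, fibrewise linear and injective map $\Phi\colon TM_{\mathcal S}\to\mathbb R^m$. By (3.1), it defines an element of $\pi_q(V)$ at each port, which we call the *port class*.

## 4. Hardness below the threshold

**Theorem 4.1.** *Let $d\ge9$ and $m\le d+2\lfloor(d-1)/4\rfloor$. There is $\delta_0=\delta_0(d)>0$ with the following property. For any fixed $\varepsilon,\eta\in(0,\delta_0]$ and $h\in(0,\delta_0\varepsilon]$, there is $C_2=C_2(d,\eta)>0$ such that it is NP-hard to distinguish these two cases for a matrix $(d_{ij})_{i,j=1}^k$.*

*(a) It is $(h,\eta)$-admissible in $\mathbb R^{d+2}$, for a submanifold $M$ satisfying $|x-y|\ge C_2d_M(x,y)$ for all $x,y\in M$.*

*(b) $F_{\varepsilon,k}(x)>\delta_0$ for every $x\in(\mathbb R^m)^k$.*

*Remark 4.2.* Suppose that a polynomial-time algorithm returns rational points of $\mathbb R^m$ with $F_{\varepsilon,k}\le\delta_0$ on every input of type (a). Running it with a time limit and checking its output distinguishes (a) from (b). So the search problem is NP-hard as well.

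*Remark 4.3.* In case (a) the original points satisfy the constraints of [22, Proposition 5.1] with constant $C_2/2$. Their value (2.3) is arbitrarily small compared with $\delta_0$ when $\varepsilon$ and $\eta$ are small. Hence that minimization problem, with $n=d+2$, is NP-hard to approximate within any constant factor. This remains true if the algorithm may ignore the constraints and use $2r-2$ additional dimensions.

**Proof of Theorem 4.1.** It is enough to treat $m=d+2r$. Take $\delta_0$ from Lemma 4.6, and take the metrics $g$ and the constant $C_2$ from Lemma 4.5.

*Step 1.* We compute a matrix from a system $\mathcal S$. Fix $\sigma$ much smaller than $h$ and $\eta$, and a finite $\sigma$-dense set in the interior of each gate type. Only finitely many configurations of gates occur within bounded distance of a gate. Thus a finite table gives all $g$-distances of size at most $2$ between the chosen points, with relative error $\sigma$.

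Shortest paths in the resulting weighted graph give all distances between these points with relative error $O(\sigma)$. To see this, split a long geodesic into pieces of length between $1/2$ and $1$, and move their endpoints to chosen points.

Select greedily a maximal subset that is $3h/4$-separated for the computed distances, and let $(d_{ij})$ be its matrix. This takes polynomial time. The matrix is $\eta$-accurate for an $h$-net, both for $g$ and for any metric whose lengths differ from those of $g$ by a factor within $1\pm\eta/10$.

*Step 2.* If $\mathcal S$ has a Boolean solution, then (a) holds by Step 1 and Lemma 4.5(ii).

*Step 3.* Suppose that (b) fails. Lemma 4.6 gives a monomorphism whose port classes lie in a finite set $\mathcal A$ independent of $\mathcal S$. By Lemma 4.7, the class is constant along each wire. These classes $\omega_0,\dots,\omega_N$ satisfy $\mathcal S$ in $\pi_q(V)$, and $\omega_0$ has infinite order.

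For each $\omega\in\mathcal A$ of infinite order, fix a homomorphism $\lambda_\omega\colon\pi_q(V)\to\mathbb Z$ with $\lambda_\omega(\omega)\ne0$. Let $\Lambda\ge1$ bound all the numbers $|\lambda_\omega(\omega')|$ with $\omega'\in\mathcal A$. Then $a_i:=\lambda_{\omega_0}(\omega_i)$ is an integer solution of $\mathcal S$ with $a_0\ne0$ and $\max|a_i|\le\Lambda$.

Since $\Lambda$ does not depend on $\mathcal S$, Lemma 4.4 completes the proof. ∎

It remains to prove the four lemmata.

**Lemma 4.4.** *For every fixed $\Lambda\ge1$ it is NP-hard to distinguish systems with a Boolean solution from systems in which every integer solution with $\max|a_i|\le\Lambda$ has $a_0=0$.*

*Proof.* Apply (D) with $2\Lambda$, and consider the equations

$$\textstyle\sum_{j\ge0}a_j\mathbf u_j+\mathbf v^-=\mathbf v^+.$$

The unknowns are the $a_j$ and the coordinates of $\mathbf v^\pm$. In the first case of (D) there is a $\{0,1\}$-solution with $a_0=1$. In the second case every integer solution bounded by $\Lambda$ has all $a_j=0$.

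We bring these equations to the required form. By moving terms and repeating unknowns, write each scalar equation as

$$\alpha_1+\dots+\alpha_I=\alpha'_1+\dots+\alpha'_J,$$

where the terms are unknowns and $I,J\ge1$ are polynomially bounded. Replace it by the equations $\alpha_i=\sum_jw_{ij}$ and $\alpha'_j=\sum_iw_{ij}$ in new unknowns $w_{ij}$. These imply the old equation. Conversely, a $\{0,1\}$-solution of the old equation extends, by matching the ones on its two sides.

Introduce new unknowns $o,p,p'$ and the equations $p=p'+o$ and $p'=p+o$, which force $o=0$. Finally, replace each equation $\alpha=w_1+\dots+w_J$ by the chain $s_j=s_{j-1}+w_j$, with $s_0=o$, $s_J=\alpha$ and new intermediate unknowns. In a $\{0,1\}$-solution all partial sums lie in $\{0,1\}$. ∎

**Lemma 4.5.** *For every $\eta\in(0,1/10]$ there are $C_2>0$ and metrics on the gate types, which glue to a smooth metric $g$ on every $M_{\mathcal S}$, with the following properties.*

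*(i) The sectional curvatures of $g$ lie in $[-1,1]$, and its injectivity radius is at least $1$.*

*(ii) If $\mathcal S$ has a Boolean solution, then $M_{\mathcal S}$ has an embedding in $\mathbb R^{d+2}$ that changes lengths by a factor within $1\pm\eta/10$. Its image $M$ has reach at least $1$ and satisfies $|x-y|\ge C_2d_M(x,y)$.*

*Proof.* Fix a realization, in a slab of height one, of each state listed in Section 3.2. Place the wires along the first coordinate axis, at the centres of consecutive intervals of length $L$. If $L$ is large, we can move the ports to these positions so that each realization lies over the interior of the union of its own intervals.

A Boolean solution selects a state of every gate. Stacking translates of the realizations gives an embedding $u$ of $M_{\mathcal S}$.

These embeddings have only finitely many local configurations: the union of the gates meeting a unit ball belongs, up to translation, to a finite list. For any family of embeddings with this property, the reach is bounded below uniformly. Indeed, pairs with $|x-y|\ge1$ contribute at most $2$ to (2.1), and the other pairs lie in translates of finitely many compact embedded pieces.

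Choose metrics on the gate types that equal one fixed product metric on the collars of all ports. Multiply them by a constant so large that, for all the realizations, the form

$$\gamma:=g-u^*g_{\mathrm{Eucl}}$$

is positive definite. Write $1=\chi_1^2+\chi_2^2$ with smooth $\chi_1,\chi_2$. Here $\chi_1$ is a fixed function of $t$, equal to $1$ near each port and supported in the two-sided collars on which $u$ is a product.

Apply Lemma A.2 first to $\chi_1^2\gamma$ on these collars, making one choice for each bit. Then apply it to $\chi_2^2\gamma$ inside the gates, making one choice for each type and state.

Altogether this is a fixed finite list of spirals, each inserted simultaneously wherever it is needed. At every step there are finitely many local configurations, so the reach has a uniform lower bound. We can therefore choose the next frequency, independently of $\mathcal S$ and of the solution, so that the resulting normal graph is embedded. With large frequencies the final embedding changes $g$-lengths by a factor within $1\pm\eta/10$, and its reach is again bounded below uniformly.

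The curvature and the injectivity radius of $g$ have uniform bounds as well, because there are finitely many gate types. One rescaling of the metrics and the embeddings gives (i) and $\operatorname{Reach}M\ge1$. The contact layers give $d_M(x,y)\le C(1+|x-y|)$, which together with (2.2) provides $C_2$. ∎

**Lemma 4.6.** *There is $\delta_0=\delta_0(d)\in(0,1/100)$ with the following property. Fix $\varepsilon,\eta\le\delta_0$, $h\le\delta_0\varepsilon$, and the metrics of Lemma 4.5. Suppose that $(d_{ij})$ is $\eta$-accurate for an $h$-net $\{y_i\}$ of $(M_{\mathcal S},g)$, and that $F_{\varepsilon,k}(x)\le\delta_0$ for some $x\in(\mathbb R^m)^k$. Then there is a monomorphism whose port classes belong to a finite set $\mathcal A\subset\pi_q(V)$ depending only on the fixed data.*

*Proof.* Put $f(y):=x_i$, where $y_i$ is a net point nearest to $y$ and ties are broken by index. If $d_g(y,y')\le\varepsilon/2$, then

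$$|f(y)-f(y')|^2=d_g(y,y')^2+O(\delta_0\varepsilon^2).$$

By Rauch comparison, for $w,w'\in T_pM_{\mathcal S}$ of length at most $\varepsilon/4$ we obtain

$$|f(\exp_pw)-f(\exp_pw')|^2=|w-w'|^2+O(\delta_0\varepsilon^2).\tag{4.1}$$

Fix a smooth radial function $\psi\ge0$, supported in the ball of radius $1/4$ in $\mathbb R^d$, with $\int w_1^2\psi(w)\,dw=1$. For $v\in T_pM_{\mathcal S}$ define

$$d\mu_v(w):=\varepsilon^{-d-2}\langle w,v\rangle\,\psi(w/\varepsilon)\,dw,\qquad \Phi_pv:=\int f(\exp_pw)\,d\mu_v(w).$$

The signed measure $\mu_v$ has mass zero, first moment $v$, and total variation $O(|v|/\varepsilon)$. Therefore

$$|\Phi_pv|^2=-\frac12\iint|f(\exp_pw)-f(\exp_pw')|^2\,d\mu_v\,d\mu_v,\qquad |v|^2=-\frac12\iint|w-w'|^2\,d\mu_v\,d\mu_v.$$

By (4.1), $|\Phi_pv|^2=(1+O(\delta_0))|v|^2$, with a constant depending only on $d$. Choose $\delta_0$ so that $|v|/2\le|\Phi_pv|\le2|v|$.

After the substitution $y=\exp_pw$, the map $\Phi$ is the integral of $f$ against a smooth kernel. The derivatives of this kernel are bounded independently of $\mathcal S$, since there are finitely many gate types. Near a point $p_0$ we may replace $f$ by $f-f(p_0)$, which is $O(\varepsilon)$ on the support of the kernel. Thus $\Phi$ is smooth, with a uniform $C^1$ bound.

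The maps $S^q\to V$ at the ports are consequently equi-Lipschitz, with values in a fixed compact subset of $V$. By the Arzelà–Ascoli theorem, such maps represent only finitely many homotopy classes. ∎

**Lemma 4.7.** *The port classes of any monomorphism into $\mathbb R^{d+2r}$ have the following properties.*

*(i) They agree at all ports of a variable gate, and at the two ends of each wire of a contact or swap gate.*

*(ii) At a sum gate, the output class is the sum of the input classes.*

*(iii) At the source gate, the class has infinite order.*

*Proof.* (i) Consider a variable gate. At the point $\theta_0$ of each boundary sphere of $\Sigma$, take the frame formed by $\partial_t$ and the fixed basis of $T_{\theta_0}S^c$. Completed by $\nu=\theta_0$, all these frames give the same basis of $\mathbb R^{c+2}$. They thus define the same orientation of $\Sigma$, and any two are joined by a path of frames. Restricting $\Phi$ to $S^q$ times this path gives the required homotopy. For a contact or swap gate, use $S^q\times\{\theta_0\}\times[0,1]$.

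(ii) The tangent bundle over $\Omega\times\{\theta_0\}$ is $\mathbb R^{4r}\oplus\mathbb R^c$. At all three ports this trivialization agrees with (3.1), up to positive factors on the summands. Hence the three classes are the boundary values of a single map $\Omega\to V$.

(iii) Extend $TW_0\oplus\mathbb R^c$ to a bundle $\tau$ over $W$ by gluing it, via (3.1), to the trivial bundle over the disc. The gluing that defines $TW\oplus\mathbb R^c$ differs from this one by the reflection along $\partial_t$. Rotating $\partial_t$ into a fixed vector of $\mathbb R^c$ deforms that reflection to a constant one. Hence $\tau\cong TW\oplus\mathbb R^c$.

Suppose that the port class has finite order $\ell$. Let $W'$ be obtained from $W_0$ by attaching a $4r$-cell along a map $S^q\to\partial W_0$ of degree $\ell$. The natural map $\varphi\colon W'\to W$ is an isomorphism in rational cohomology. By our assumption, $\Phi$ extends from $W_0$ to a monomorphism $\varphi^*\tau\to\mathbb R^m$. Its orthogonal complement $\mathcal N$ has rank $2r$, and is orientable because $W'$ is simply connected.

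The hypersurface $W_0$ is stably parallelizable, so $p_j(W)=0$ for $0<j<r$. The standard identities for Pontryagin and Euler classes [19] now give, rationally,

$$e(\mathcal N)^2=p_r(\mathcal N)=-\varphi^*p_r(W).$$

Thus $-p_r(W)$ is the square of a class in $H^{2r}(W;\mathbb Q)$. The intersection form is positive definite, so $p_r[W]\le0$. On the other hand, the signature theorem expresses the positive number $\operatorname{sign}W$ as a positive multiple of $p_r[W]$. This is a contradiction. ∎

## 5. An algorithm above the threshold

**Theorem 5.1.** *Let $b\ge3$ be odd, let $1\le d\le2b-1$, and put $m=d+b$. For every $\delta\in(0,1)$ there is $\varepsilon_0>0$ with the following property. For every $h\in(0,\varepsilon_0]$ there are $\eta_0>0$ and a deterministic polynomial-time algorithm which, given a matrix that is $(h,\eta_0)$-admissible in some $\mathbb R^n$ with $n\le m$, returns $x\in(\mathbb Q^m)^k$ satisfying*

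$$F_{\varepsilon,k}(x)\le\delta\quad\text{for all }\varepsilon\le\varepsilon_0.$$

*Remark 5.2.* Let $d\ge9$ and $n=d+2$. Theorems 4.1 and 5.1 concern the same inputs and the same tolerance when

$$\delta\le\delta_0,\qquad \varepsilon\le\min(\delta_0,\varepsilon_0),\qquad h\le\delta_0\varepsilon,\qquad \eta\le\min(\delta_0,\eta_0).$$

If $d=4r+1$, we can take $b=2r+1$, and then every target dimension is covered by one of the two theorems. For the other residues we can take $b=2r+3$.

*Remark 5.3.* The algorithm contains finite tables that depend on the fixed parameters. We prove that these tables exist but do not estimate their size.

**Proof of Theorem 5.1.** Constants depend only on $d$, $b$ and $\delta$, unless indicated otherwise. For $10h\le\rho\le1/100$, a greedy procedure selects a $\rho$-net among the sample points. With such a net we associate the partition of unity $\phi_p$ proportional to $(2\rho-d_M(p,\cdot))_+$. By the bounds of Section 2, it has bounded multiplicity and Lipschitz constant $O(1/\rho)$.

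*Step 1.* We construct an auxiliary immersion in a space of bounded dimension. Put $R=1/10$ and select an $R/10$-net. Colour it greedily with a fixed number $Q$ of colours, so that points of the same colour are more than $2R$ apart. Let $\psi$ be smooth, with $\psi(t)=1-t$ for $t\le1/2$ and $\psi(t)=0$ for $t\ge1$. Define $u\colon M\to\mathbb R^Q$ by

$$u_j(y):=\sum_{p\text{ of colour }j}\psi\big(d_M(p,y)^2/R^2\big).$$

Hessian comparison gives $|Du|+|\nabla^2u|\le C$. Given a unit vector $v\in T_yM$, choose a net point $p$ within $R/10$ of $\exp_y(Rv/2)$. Then $|\exp_y^{-1}p-Rv/2|\le R/5$. For the colour $j$ of $p$ we get

$$Du_j(v)=2R^{-2}\langle\exp_y^{-1}p,v\rangle\ge1.$$

Let $\mathcal P$ be the manifold of positive semidefinite $Q\times Q$ matrices of rank $d$. It follows that $A(y):=Du_yDu_y^*$ is a $C$-Lipschitz map from $M$ to a fixed compact set $\mathcal P_0\subset\mathcal P$.

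The matrices $A(y_i)$ can be computed to any prescribed accuracy once $h$ and $\eta$ are small. For a small constant $s$, search for sample points $z_1,\dots,z_d$ whose input distances to $y_i$ are within $s^2$ of $s$, and whose mutual input distances are within $s^2$ of $\sqrt2\,s$. Such points exist when $h,\eta\ll s^2$. For any such points, the vectors $s^{-1}\exp_{y_i}^{-1}z_l$ are orthonormal up to $O(s)$. Hence

$$s^{-2}\sum_{l=1}^d\big(u(z_l)-u(y_i)\big)^{\otimes2}=A(y_i)+O(s).$$

*Step 2.* We construct one corrugation that serves all manifolds. For $A\in\mathcal P$, equip $\operatorname{im}A$ with the norm $|w|_A:=|A^{-1/2}w|$. Then $|Du_yv|_{A(y)}=|v|$.

Let $\Xi$ be the manifold of pairs $\xi=(A,\Psi)$, where $\Psi\colon(\operatorname{im}A,|\cdot|_A)\to\mathbb R^m$ is a linear isometry. The projection $\pi\colon\Xi\to\mathcal P$ is a bundle whose fibre is the Stiefel manifold $V_d(\mathbb R^m)$. Fix a Riemannian metric on $\Xi$ and a compact triangulated neighbourhood $\mathcal B$ of $\mathcal P_0$. Put $\Xi_{\mathcal B}:=\pi^{-1}(\mathcal B)$.

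We claim that there is a smooth map $G\colon\Xi\times(\mathbb R^Q/\mathbb Z^Q)\to\mathbb R^m$ such that

$$\big|\,|D_zG(\xi,z)w|-|w|_A\big|\le\frac\delta{20}|w|_A\tag{5.1}$$

for all $\xi=(A,\Psi)\in\Xi_{\mathcal B}$, all $z$, and all $w\in\operatorname{im}A$. This is an instance of the flexibility of partial isometries (compare [7]), and we include the argument.

Consider the distribution $H:=0\oplus\operatorname{im}A$, and the open relation requiring the differential to be injective on $H$. Composing $\Psi$ with a projection onto $H$ gives a formal solution. Now fix the differential on a hyperplane. If the hyperplane contains $H$, then either all extensions are allowed or none are. Otherwise the allowed set is empty, or is the complement of an affine subspace of codimension $m-d+1\ge2$. So the relation is ample, and (G) gives a solution.

Multiply this solution by a small constant, so that it is strictly short on $H$ near the compact set $\Xi_{\mathcal B}\times(\mathbb R^Q/\mathbb Z^Q)$. Lemma A.2 then gives (5.1).

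*Step 3.* Let $\sigma>0$. Take the $\rho_1$-net and the points $\xi_p$ provided by Lemma 5.4, together with the partition of unity of this net. For $\lambda\ge1$ put

$$f(y):=\frac1\lambda\sum_p\phi_p(y)\,G\big(\xi_p,\lambda u(y)\big).\tag{5.2}$$

Let $y'=\exp_yv$ with $|v|=d_M(y,y')$, and let $\xi^*\in\pi^{-1}(A(y))$ be as in Lemma 5.4. Then

$$f(y')-f(y)=D_zG\big(\xi^*,\lambda u(y)\big)Du_yv+O\Big(\frac1{\lambda\rho_1}+\lambda|v|+\sigma\Big)|v|.$$

The first error comes from the change in the weights $\phi_p$, the second from Taylor's formula, and the third from replacing $\xi_p$ by $\xi^*$. The implied constant depends only on Steps 1 and 2.

Choose $\sigma$ small, which determines $\rho_1$. Then choose $\lambda$ large, and finally $\varepsilon_0$ small. By (5.1),

$$\big|\,|f(y')-f(y)|-d_M(y,y')\big|\le\frac\delta{10}\,d_M(y,y')\quad\text{if }d_M(y,y')\le2\varepsilon_0.\tag{5.3}$$

Decrease $\varepsilon_0$ so that every $h\le\varepsilon_0$ meets all the preceding smallness requirements.

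*Step 4.* Once the nets, the colours and the points $\xi_p$ have been selected, $f(y_i)$ is a uniformly Lipschitz function of boundedly many distances, each at most $1$, between sample points. Only finitely many such functions occur, and they can be tabulated to any fixed accuracy. So for $\eta_0\le\delta/100$ small enough in terms of $h$, we can compute rational points $x_i$ with $|x_i-f(y_i)|\le\delta h/100$. The sample is $h/2$-separated, and therefore (5.3) yields $F_{\varepsilon,k}(x)\le\delta$ for $\varepsilon\le\varepsilon_0$. ∎

We finish with the construction of the points $\xi_p$. The restrictions on $b$ enter through Lemma 5.5.

**Lemma 5.4.** *For every $\sigma>0$ there is $\rho_1>0$ with the following property. If $h$ and $\eta$ are small enough, one can compute in polynomial time a $\rho_1$-net among the sample points and, for each of its points $p$, an element $\xi_p$ of a fixed finite subset of $\Xi_{\mathcal B}$. For every $y\in M$, there is $\xi^*\in\pi^{-1}(A(y))$ such that $\operatorname{dist}(\xi_p,\xi^*)<\sigma$ whenever $d_M(p,y)<2\rho_1$.*

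*Proof.* Constants may now depend on $\sigma$. Subdivide $\mathcal B$ so finely that $\xi$ is within $\sigma/2$ of $\pi^{-1}(A)$ whenever $\pi(\xi)$ and $A$ lie in a common simplex.

Select a $\rho$-net, with $\rho$ a small constant. For each of its points $p$, choose a vertex $\alpha(p)$ of $\mathcal B$ whose open star contains $A(y)$ whenever $d_M(p,y)\le20\rho$. Such a vertex can be found from an approximate value of $A(p)$, because $A$ is Lipschitz and the cover by open stars has a positive Lebesgue number.

Let $K$ be the complex whose simplices are the subsets of the net with pairwise input distances at most $5\rho$. Its vertex degrees are bounded. The choice of $\alpha$ has the following consequence.

$(*)$ If $y$ is within $20\rho$ of all vertices of a simplex of $K$, then $\alpha$ maps these vertices into the smallest simplex of $\mathcal B$ containing $A(y)$.

In particular, $\alpha\colon K\to\mathcal B$ is simplicial.

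We show that $\alpha$ has a continuous lift to $\Xi_{\mathcal B}$. Map $K$ affinely into $\mathbb R^n$ and then project to the nearest point of $M$. This gives a continuous map $\iota\colon K\to M$. The image of a simplex is within Euclidean distance $12\rho$ of each of its vertices, and hence within intrinsic distance $20\rho$ by (2.2). By $(*)$, $\alpha$ is linearly homotopic to $A\circ\iota$. The map $A$ lifts: take $\Psi_y$ to be $(Du_y)^{-1}$ followed by the inclusion $T_yM\subset\mathbb R^n\subset\mathbb R^m$. So $\alpha$ lifts as well.

Lemma 5.5 therefore computes a lift $\tilde\alpha$ on the $d$-skeleton $K^{(d)}$, whose restrictions to simplices belong to a fixed finite list.

The partition of unity defines a Lipschitz map $\phi\colon M\to K$. We push it into $K^{(d)}$ by Federer–Fleming projections, always keeping the image of $y$ in the smallest closed simplex containing $\phi(y)$.

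Suppose that the current map takes values in $K^{(l)}$, with $l>d$, and has a bounded Lipschitz constant. The preimage of an open $l$-simplex lies in a ball of radius $2\rho$. The image of this ball is covered by $O(s^{-d})$ balls of radius $s$. Since $l>d$, for a small constant $s$ some point of a fixed finite grid in the simplex has all barycentric coordinates at least $4s$ and lies at distance at least $4s$ from the image.

If $h$ and $\eta$ are small, testing the grid against the approximate images of the sample finds such a point with $4s$ replaced by $s$. Project radially from this point, and do the same in each $l$-simplex. The Lipschitz constant is multiplied by $O(1/s)$. After boundedly many rounds we obtain $\phi'\colon M\to K^{(d)}$.

The map $\xi:=\tilde\alpha\circ\phi'$ has a modulus of continuity independent of $M$. Its values at sample points can be computed to any prescribed accuracy when $\eta$ is small. By $(*)$, $\xi(y)$ is within $\sigma/2$ of $\pi^{-1}(A(y))$. Choose $\rho_1$ so that $\xi$ varies by less than $\sigma/4$ over distances up to $2\rho_1$. Finally, choose $\xi_p$ within $\sigma/4$ of $\xi(p)$ in a fixed finite subset of $\Xi_{\mathcal B}$. ∎

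**Lemma 5.5.** *Let $b\ge3$ be odd and $d\le2b-1$. Fix a bundle $\Xi_{\mathcal B}\to\mathcal B$ with fibre $V_d(\mathbb R^{d+b})$ over a finite simplicial complex. There are a finite list of singular simplices in $\Xi_{\mathcal B}$ and a polynomial-time algorithm with the following property. Given a finite complex $K$ of dimension at most $d$ and a simplicial map $\alpha\colon K\to\mathcal B$ that has a continuous lift, the algorithm finds a lift whose restriction to each simplex is on the list.*

*Proof.* We use the standard theory of simplicial fibrations [17]. Order the vertices of $\mathcal B$, and order those of $K$ so that $\alpha$ is monotone. Let $Y\to\mathcal B$ be the Kan fibration whose simplices are the continuous lifts of the simplices of $\mathcal B$.

The fibre $SO(d+b)/SO(b)$ is $(b-1)$-connected. Since $b$ is odd, its rational homology vanishes in positive degrees below $\min(2b+1,d+b-1)$. By Serre's theorem, its homotopy groups in degrees at most $d-1$ are finite.

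Let $Y\to Y'\to\mathcal B$ be the Moore–Postnikov factorization that retains exactly these groups in the fibre of $Y'$. Let $E\subset Y'$ be a minimal subfibration, which is a fibrewise deformation retract. Then $E\to\mathcal B$ is a fibre bundle whose fibre $Z$ is a minimal complex with finite homotopy groups. Consequently $E$ has finitely many simplices in each dimension.

The fibres of $Y\to Y'$ are $(d-1)$-connected, so this map has a section over $E^{(d)}$. The images of the simplices of dimension at most $d$ under this section form our list. By assumption $\alpha$ lifts to $Y$, and hence to $E$. It suffices to find a simplicial lift to $E$.

Following [24, Theorem 2.2], we construct a fibrewise simplicial Mal'cev operation

$$\mu\colon E\times_{\mathcal B}E\times_{\mathcal B}E\to E.$$

The Mal'cev identities prescribe $\mu$ on the subcomplex $\{x=y\}\cup\{y=z\}$. With respect to projection onto the middle factor, the inclusion of this subcomplex induces the inclusion $Z\vee Z\subset Z\times Z$ on homotopy fibres. It is therefore $(2b-1)$-connected. The obstructions to extending $\mu$ have coefficients in the groups $\pi_j(Z)$ with $j\ge2b-1\ge d$, and these groups vanish.

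Finding a lift is now a constraint satisfaction problem. Its variables are the simplices of $K$. Its domain is the finite set of simplices of $E$ of dimension at most $d$, including degenerate ones. Each value must lie over the simplex of $\mathcal B$ prescribed by $\alpha$, and must have the assigned values as its faces.

For a simplex $\beta$ of $\mathcal B$, let $E_\beta$ be the set of simplices over it. The relations involved are then $E_\beta$ and $\{(x,\partial_jx):x\in E_\beta\}$. All of them are invariant under $\mu$.

Extend $\mu$ to triples that do not lie in a single $E_\beta$ as follows: put $\mu(x,y,z):=z$ if $x$ and $y$ lie over the same simplex, and $\mu(x,y,z):=x$ otherwise. This is a Mal'cev operation on the whole domain, and the relations remain invariant. So (BD) applies. ∎

## Appendix A. Auxiliary lemmata on tubes and spirals

**Lemma A.1.** *Let $X_1,X_2$ be disjoint compact $l$-manifolds, neatly embedded in a connected $(l+2)$-manifold. For any choice of parametrized discs in their interiors, the corresponding connected sum has an embedding that agrees with the given ones near the boundary.*

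*Proof.* The complement of $X_1\cup X_2$ is connected. Join the centres of the discs by an arc through it, normal to the submanifolds at its ends. The normal bundle of the arc has rank $l+1$, and the space of $l$-frames in $\mathbb R^{l+1}$ is connected. Hence the tangent frames at the two centres extend to a normal $l$-frame along the arc, whatever their orientations. Thicken the arc along this frame, replace two small discs by the resulting tube, and round the corners. ∎

**Lemma A.2** (one stage of Nash's construction [20]). *Let $H\subset TX$ be a subbundle of rank $d$ with a smooth inner product $\gamma$, and let $\chi\in C_c^\infty(X)$. Let $u\colon X\to\mathbb R^m$ be smooth, with $m\ge d+2$ and $Du$ injective on $H$. For every $\sigma>0$ there is a smooth map $\tilde u$, equal to $u$ outside $\operatorname{supp}\chi$, such that*

$$\big|\,|D\tilde u\,v|^2-|Du\,v|^2-\chi^2\gamma(v,v)\big|\le\sigma\gamma(v,v)\quad\text{for }v\in H.$$

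*If $H=TX$, then $\tilde u$ is obtained by passing finitely many times to a normal graph, each as close to the preceding map as desired.*

*Proof.* Extend $\gamma$ to a Riemannian metric on $X$. Locally it is a combination, with smooth positive coefficients, of squares of differentials of linear functions of the coordinates. A partition of unity by squares therefore writes $\chi^2\gamma$ as a finite sum of terms $a^2(D\ell)^2$. Here each smooth function $a$ is supported in the intersection of a coordinate ball with $\operatorname{supp}\chi$.

Treat these terms one at a time. Over the coordinate ball choose orthonormal fields $n_1,n_2$ that are orthogonal to the image of $H$ under the differential of the current map. Add the spiral

$$\lambda^{-1}a\,\big(\cos(\lambda\ell)\,n_1+\sin(\lambda\ell)\,n_2\big).$$

This adds $a^2(D\ell)^2+O(1/\lambda)$ to the quadratic form induced on $H$. Choose the successive frequencies $\lambda$ sufficiently large. ∎

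## References

1. J.-D. Boissonnat, A. Lieutier, M. Wintraecken, *The reach, metric distortion, geodesic convexity and the variation of tangent spaces*, J. Appl. Comput. Topol. 3 (2019).
2. Z. Brady, L. Guth, F. Manin, *A hardness of approximation result in metric geometry*, Selecta Math. 26 (2020); arXiv:1908.02824.
3. E. Brieskorn, *Beispiele zur Differentialtopologie von Singularitäten*, Invent. Math. 2 (1966).
4. A. Bulatov, V. Dalmau, *A simple algorithm for Mal'tsev constraints*, SIAM J. Comput. 36 (2006).
5. M. Čadek, M. Krčál, L. Vokřínek, *Algorithmic solvability of the lifting-extension problem*, Discrete Comput. Geom. 57 (2017).
6. D. Chawin, I. Haviv, *New hardness results for low-rank matrix completion*, MFCS 2025.
7. M. Datta, *Partial isometries of a sub-Riemannian manifold*, Internat. J. Math. 23 (2012).
8. I. Dinur, *Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard*, Theoret. Comput. Sci. 285 (2002).
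9. Y. Eliashberg, N. Mishachev, *Introduction to the h-principle*, Amer. Math. Soc., 2002.
10. H. Federer, *Curvature measures*, Trans. Amer. Math. Soc. 93 (1959).
11. C. Fefferman, S. Ivanov, Y. Kurylev, M. Lassas, H. Narayanan, *Reconstruction and interpolation of manifolds I: the geometric Whitney problem*, Found. Comput. Math. 20 (2020).
12. J. Hughes, P. Melvin, *The Smale invariant of a knot*, Comment. Math. Helv. 60 (1985).
13. M. Kervaire, J. Milnor, *Groups of homotopy spheres I*, Ann. of Math. 77 (1963).
14. F. Manin, S. Weinberger, *Algorithmic aspects of immersibility and embeddability*, arXiv:1812.09413.
15. J. Matoušek, A. Sidiropoulos, *Inapproximability for metric embeddings into $\mathbb R^d$*, Trans. Amer. Math. Soc. 362 (2010).
16. J. Matoušek, M. Tancer, U. Wagner, *Hardness of embedding simplicial complexes in $\mathbb R^d$*, J. Eur. Math. Soc. 13 (2011).
17. J. P. May, *Simplicial objects in algebraic topology*, Van Nostrand, 1967.
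18. J. Milnor, *Singular points of complex hypersurfaces*, Princeton Univ. Press, 1968.
19. J. Milnor, J. Stasheff, *Characteristic classes*, Princeton Univ. Press, 1974.
20. J. Nash, *$C^1$ isometric imbeddings*, Ann. of Math. 60 (1954).
21. A. Petrunin, *Tubed embeddings*, arXiv:2402.16195.
22. N. Puchkin, V. Spokoiny, E. Stepanov, D. Trevisan, *Reconstruction of manifold embeddings into Euclidean spaces via intrinsic distances*, arXiv:2012.13770.
23. N. Verma, *Distance preserving embeddings for general $n$-dimensional manifolds*, J. Mach. Learn. Res. 14 (2013).
24. L. Vokřínek, *Computing the abelian heap of unpointed stable homotopy classes of maps*, arXiv:1312.2474.
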